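\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algpseudocode,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\Al}{\mathcal{A}}
\newcommand{\Ent}{\mathcal{E}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\ev}[1]{\langle #1\rangle}
\newcommand{\mmd}{$\mathrm{MMD}^2$}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}

\title{Classical training of Fermionic Born Machines with arbitrary constant-size registers and Z-strings of any length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Fermionic Born Machine applies a fermionic linear optical (FLO) circuit to a product of non-Gaussian registers, and it is trained by matching expectation values of Pauli-Z strings. Bak\'o, Kolarovszki and Zimbor\'as computed these values in polynomial time for four-mode registers and strings of constant length. Later work reached logarithmic length for larger registers and, with additive error, arbitrary length for four-mode registers. We remove the two restrictions together. For registers of any fixed size, in arbitrary states of definite parity, we give a randomized classical algorithm that estimates every FLO transition amplitude on $d$ modes, including its phase, to additive error $\varepsilon$ in time $\poly(d,1/\varepsilon)$. It follows that all Z-strings, the untruncated maximum mean discrepancy loss and its gradient can be estimated in polynomial time. The proof rests on a comparison of excitation numbers in two Gaussian frames and on a stable fermionic Darmois--Skitovich inequality, both with constants independent of $d$.
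\end{abstract}

\section{Introduction}

Some quantum generative models can be optimized without a quantum computer. Their loss depends only on expectation values that a classical algorithm can estimate, although sampling from them is believed to be hard. For instantaneous quantum polynomial-time (IQP) circuits, this is possible for Pauli-Z strings of every length~\cite{recio}.

Bak\'o, Kolarovszki and Zimbor\'as~\cite{bako} brought this approach to Fermion Sampling~\cite{oszmaniec}. Their \emph{Fermionic Born Machines} (FBMs) consist of independently prepared registers followed by a fermionic linear optical (FLO) circuit. The definition allows any register size and any register state. Their trainability result, however, covers four-mode registers and strings of constant length, and they asked for an approximation algorithm that reaches longer strings. Heo et al.~\cite{heo} have since found one for four-mode registers. For general registers, their exact algorithm is polynomial up to logarithmic length.

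In this work, we treat all string lengths for every fixed register size. We establish the following properties:
\begin{itemize}
\item FLO transition amplitudes between arbitrary register products can be estimated to inverse-polynomial additive error in polynomial time;
\item The same holds for every Z-string and every marginal probability of an FBM, and for its loss and gradient without a locality cutoff;
\item The amplitudes decay exponentially in an efficiently computable mean excitation number.
\end{itemize}

Section~\ref{sec:background} recalls the training problem and the earlier algorithms. Section~\ref{sec:main} states our results and outlines the method, and Section~\ref{sec:conclusion} discusses their limits. The proofs are in Appendices~\ref{app:prelim}--\ref{app:strategy}.

\section{Background}\label{sec:background}

We summarize here the training objective and what is known about evaluating it. Fermionic notation is collected in Appendix~\ref{app:prelim}.

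\subsection{Classical training of quantum generative models}

Let $p$ and $q$ be the data and model distributions on $n$ bits, and write $Z_{\bm i}=\prod_{a\in\bm i}Z_a$ for $\bm i\subseteq[n]$. For the Gaussian kernel of bandwidth $\sigma$, the squared maximum mean discrepancy (\mmd) is~\cite{rudolph}
\begin{equation}\label{eq:mmd}
\mathcal L(p,q)=\mathbb E_{\bm i}\big[(\ev{Z_{\bm i}}_p-\ev{Z_{\bm i}}_q)^2\big],
\end{equation}
where each bit belongs to $\bm i$ independently with probability $(1-e^{-1/(2\sigma)})/2$. At constant bandwidth, a typical string therefore has length proportional to $n$.

\subsection{Fermionic Born Machines}

An FBM on $d$ modes prepares $N$ registers independently, applies an FLO circuit, and measures the occupation of a chosen set of modes. The following two results are our points of comparison.

\begin{proposition}[Observation 2 of Ref.~\cite{bako}]
If the registers are in the states $\cos\alpha_j|0000\rangle+\sin\alpha_j|1111\rangle$, then the expectation value of a Z-string of constant length $\ell$ is computable in time $\bigO(\ell^34^\ell N^{\lfloor\ell/2\rfloor})$, after polynomial preprocessing.
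\end{proposition}

\begin{proposition}[Theorems 5--7 of Ref.~\cite{heo}]\label{prop:heo}
For pure even-parity registers of constant size, the expectation value of a product of $k$ Majorana operators after an FLO circuit is computable exactly in time $\bigO(N^2+Nk'2^{k'})$, where $k'=\min\{k,2d-k\}$. For pure even-parity \emph{four-mode} registers, FLO transition amplitudes and number correlators of any weight can be estimated to additive error $\varepsilon$, with failure probability $\delta$, in time $\bigO(N^3\varepsilon^{-2}\log(2/\delta))$ after polynomial preprocessing.
\end{proposition}

\subsection{Related work}

The closest work is Ref.~\cite{heo}. Its additive estimator decomposes the two-term normal form of a four-mode state into Gaussian states. It extends an estimator of Oh et al.~\cite{oh} for number-preserving circuits and registers that hold one fermion pair each. Table~\ref{tab} compares these results with ours. For passive bosonic optics, Gurvits's algorithm~\cite{gurvits} has been extended to general product inputs~\cite{lim}, and Ref.~\cite{heo} notes that larger constant-size blocks are tractable there. We know of no earlier fermionic counterpart, even for number-preserving circuits.

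\begin{table}[ht]
\centering
\begin{tabular}{lllll}
\toprule
 & Registers & String length & FLO circuits & Accuracy\\
\midrule
Ref.~\cite{bako} & four modes & $\bigO(1)$ & all & exact\\
Ref.~\cite{oh} & one fermion pair & any & number-preserving & additive\\
Ref.~\cite{heo} & any fixed size & $\bigO(\log N)$ & all & exact\\
Ref.~\cite{heo} & four modes & any & all & additive\\
This work & any fixed size & any & all & additive\\
\bottomrule
\end{tabular}
\caption{Polynomial-time regimes for Z-string expectation values.}\label{tab}
\end{table}

Several of our ideas have precedents. Bravyi, Gosset and Liu~\cite{bgl} used the fact that a shallow circuit with a large output probability creates few excitations. Coudron et al.~\cite{coudron} estimate such probabilities in polynomial time with the help of inclusion--exclusion. Both works rely on bounded light cones, which FLO circuits lack. Our decay bound is a variant of the polynomial method for concentration~\cite{kuwahara,anshu}, and our truncation of a generating function is in the spirit of Barvinok's interpolation~\cite{barvinok}. The last step of the algorithm is Van den Nest's overlap estimator~\cite{nest}. The use of cumulants for Darmois--Skitovich statements is classical. A stable bosonic version is due to Cuesta~\cite{cuesta}, and beam splitters were used to detect fermionic non-Gaussianity in Refs.~\cite{lyu,coffman}.

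\section{Fermionic models with arbitrary registers}\label{sec:main}

This section specifies the model and gives the main statements. Their proofs are completed in Appendix~\ref{app:strategy}.

\subsection{Model construction}

Let $m_1,\dots,m_{2d}$ be the Majorana operators. An \emph{FLO circuit} is a given product of $\poly(d)$ gates $\exp(\theta m_am_{a'}/2)$ with $a\ne a'$ and $\theta$ real. In particular, its global phase is specified.

\begin{definition}[Register product]
A \emph{$b$-register product} is a state $\phi_1\otimes\dots\otimes\phi_N$ in which each $\phi_i$ is an explicitly given unit vector of definite parity, even or odd, on at most $b$ consecutive modes.
\end{definition}

Larger registers give a larger model class. For example, an even state of eight modes has $254$ real parameters up to phase. By the normal form of Ref.~\cite{bako}, the FLO images of two four-mode registers form a family with at most $2+\dim\mathrm{SO}(16)=122$ parameters.

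Running times count exact operations on real numbers. Elementary functions, draws from explicit distributions, and diagonalization of matrices whose size is bounded in terms of $b$ are allowed as basic steps.

\subsection{Classical training}

\begin{theorem}[Amplitude estimation]\label{thm:main}
For every $b$ there are a constant $C_b$ and a randomized classical algorithm with the following property. The input consists of an FLO circuit $U$ on $d$ modes, two $b$-register products $\Psi$ and $\Phi_{\rm in}$, possibly with different partitions of the modes, and $\varepsilon,\delta\in(0,1/2)$. The output is a complex number $\widehat a$ such that
\[
\Pr\big[\,|\widehat a-\langle\Psi|U|\Phi_{\rm in}\rangle|>\varepsilon\,\big]\le\delta ,
\]
and the running time is at most $(d/\varepsilon)^{C_b}\log(1/\delta)$.
\end{theorem}

The exponent is uniform over the register states. They need not be generic, and they may be arbitrarily close to Gaussian states.

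\begin{corollary}[Classical trainability without a cutoff]\label{cor:train}
Fix $b$. Consider an FBM whose registers have at most $b$ modes and are in arbitrary mixed states $\rho_i$ commuting with the register parity. Each of the following can be estimated to additive error $\varepsilon$, with failure probability $\delta$, in time polynomial in $d$, $1/\varepsilon$, $\log(1/\delta)$ and the size of the training set:
\begin{enumerate}
\item $\ev{Z_{\bm i}}_q$, for a string of any length;
\item the probability of any outcome on any subset of the measured modes;
\item the loss \eqref{eq:mmd} against the training set, at any bandwidth;
\item the derivative of the loss with respect to a gate angle, or with respect to a parameter $\alpha$ of one register, provided $\partial_\alpha\rho_i$ is given and has norm $\bigO(1)$.
\end{enumerate}
\end{corollary}

For $b\ge4$ the class contains the Fermion Sampling instances, so it retains the sampling hardness discussed in Refs.~\cite{oszmaniec,bako}.

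\subsection{Estimation strategy}

Put $\Phi=U\Phi_{\rm in}$. Suppose that we test each register of $\Psi$ for being in its prescribed state, and let $\mu$ be the expected number of failed tests in the state $\Phi$. This number is computable exactly. We show that $|\langle\Psi|\Phi\rangle|\le Ce^{-c\mu}$, so only the case $\mu=\bigO(\log(1/\varepsilon))$ needs work. In that case, a sampled inclusion--exclusion formula gives the modulus.

The phase is also needed, since it is the sign of $\ev{Z_{\bm i}}_q$. To find it, we repeatedly split each input register along its least entangled cut, until the state is Gaussian. The Darmois--Skitovich inequality shows that $\Psi$ can be updated alongside so that the mean number of failed tests stays $\bigO(\mu+1)$. The phase is accessible at the Gaussian end, and we carry it back one step at a time.

\begin{algorithm}[ht]
\caption{Estimation of $\langle\Psi|\Phi\rangle$}\label{alg}
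\begin{algorithmic}[1]
\State Compute $\mu$. If the bound of Lemma~\ref{lem:decay} is at most $\varepsilon$, \Return $0$.
\State Estimate $|\langle\Psi|\Phi\rangle|$ by Lemma~\ref{lem:vacuum}. If the estimate is at most $\varepsilon/2$, \Return $0$.
\State Construct the pairs $(\Psi_s,\Phi_s)$, $0\le s\le T$, of Lemma~\ref{lem:path}.
\State Set $X_0=\Psi$. For $s\ge1$, find a reference state $X_s$ by Lemma~\ref{lem:reference}. Write $a_s=\langle X_s|\Phi_s\rangle$.
\State Estimate the phase of $a_T$ and of each product $\overline{a_s}a_{s+1}$.
\State \Return the estimated modulus times the resulting phase of $a_0$.
\end{algorithmic}
\end{algorithm}

\section{Conclusion and outlook}\label{sec:conclusion}

We have shown that the loss and gradient of an FBM can be estimated classically for every constant register size, with no restriction on string length. Thus the tractability of long Z-strings does not depend on the special form of four-mode states.

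The result is a complexity statement, and we have not implemented the algorithm. The exponent $C_b$ produced by the proof is large and grows quickly with $b$. For four-mode registers, the estimator of Ref.~\cite{heo} remains faster. Our guarantee is additive, like that of a quantum device with polynomially many shots, and it does not imply that the optimization converges. Exact evaluation of the amplitudes is \#P-hard already for four-mode registers~\cite{oszmaniec}.

It remains open whether the exponent can be made independent of $b$, and whether the algorithm can be derandomized.

\appendix

\section{Fermionic block states}\label{app:prelim}

Throughout the appendices, $r=2b$. The positive constants $c$ and $C$, and those implicit in $\bigO(\cdot)$ and $\poly(\cdot)$, depend only on $b$ and may change from line to line. ``With high probability'' means that the failure probability can be reduced to any $\delta'$ at the cost of a factor polynomial in $\log(1/\delta')$.

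\subsection{Majorana subspaces}

For $v\in\mathbb R^{2d}$ put $m(v)=\sum_av_am_a$, so that $\{m(u),m(v)\}=2u^Tv$. For a subspace $E$, let $\pi_E$ be the orthogonal projection onto $E$, and let $\Al(E)$ be the algebra generated by the $m(v)$ with $v\in E$. An operator is \emph{even} or \emph{odd} if all its monomials have even or odd degree. Even elements of $\Al(E)$ commute with $\Al(E^\perp)$, and odd elements of the two algebras anticommute. The monomials in an orthonormal basis are orthogonal for the trace inner product. Hence the coefficients of an operator $L$ are bounded by $\|L\|$.

If $E$ has an orthonormal basis $v_1,\dots,v_{2n}$, then $\Al(E)$ is the full matrix algebra of a tensor factor $\mathbb C^{2^n}$ of Fock space. Its parity operator is $\Gamma_E=(-\ii)^nm(v_1)\cdots m(v_{2n})$, defined up to sign. A \emph{state projector on $E$} is an even projector in $\Al(E)$ that has rank one on this factor.

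If $X_i\in\Al(E_i)$ are odd and the $E_i$ are mutually orthogonal, then $X=\sum_iX_i$ satisfies $\{X^\dagger,X\}=\sum_i\{X_i^\dagger,X_i\}$. Therefore
\begin{equation}\label{eq:odd}
\Big\|\sum_iX_i\Big\|^2\le2\sum_i\|X_i\|^2 .
\end{equation}

\subsection{Block states and excitations}

A \emph{block state} is a unit vector $\Phi$ together with an orthogonal decomposition $\mathbb R^{2d}=\bigoplus_iV_i$ into nonzero subspaces of even dimension at most $r$, and state projectors $P_i$ on $V_i$ with $P_i\Phi=\Phi$. An FLO circuit applied to a $b$-register product gives a block state, and our algorithms store block states in this form.

We have $\prod_iP_i=|\Phi\rangle\langle\Phi|$, and $\Phi$ has definite parity. Write $\ev X=\langle\Phi|X|\Phi\rangle$, which vanishes for odd $X$. For $X\in\Al(V_i)$ and $Y\in\Al(V_i^\perp)$,
\begin{equation}\label{eq:factor}
P_iXP_i=\ev XP_i,\qquad \ev{XY}=\ev{YX}=\ev X\ev Y .
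\end{equation}

Let $\Psi$ be a second block state, with blocks $W_j$ and state projectors $R_j$. Define
\[
P_i^\perp=1-P_i,\quad Q_j=1-R_j,\quad B=\sum_iP_i^\perp,\quad A=\sum_jQ_j,\quad \mu=\mu(\Psi,\Phi)=\langle\Phi|A|\Phi\rangle .
\]
For a set $S$ of indices, let $Q_S=\prod_{j\in S}Q_j$ and $R_S=\prod_{j\in S}R_j$. Let $\Hs_n$ be the spectral subspace $B\le n$.

The $i$th term of $m(v)=\sum_im(\pi_{V_i}v)$ commutes with every $P_{i'}$, $i'\neq i$. Thus $m(v)$ changes $B$ by at most one, and \emph{a Majorana polynomial of degree $k$ maps $\Hs_n$ into $\Hs_{n+k}$}. The same holds for the spectral subspaces of $A$. Both $A$ and $B$ have degree at most $r$.

\subsection{Operators of small support}

Call $L$ \emph{$n$-supported} if it is given explicitly as an element of $\Al(E)$ with $\dim E\le n$. The next lemma is a weak form of the exact algorithm of Ref.~\cite{heo}. We include its short proof.

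\begin{lemma}\label{lem:exact}
If $L$ is $n$-supported, then $\ev L$ is computable in time $2^{\bigO(n)}\poly(d)$.
\end{lemma}
\begin{proof}
Let $(v_a)$ be an orthonormal basis of $E$, and put $t_i(S)=\ev{\prod_{a\in S}m(\pi_{V_1\oplus\dots\oplus V_i}v_a)}$. By \eqref{eq:factor},
\[
t_i(S)=\sum_{S'\subseteq S}\pm\,t_{i-1}(S\setminus S')\Big\langle\prod_{a\in S'}m(\pi_{V_i}v_a)\Big\rangle ,
\]
with the sign of the reordering. The last factor involves a single block. At the final $i$, this recursion gives the expectation of every monomial of $\Al(E)$.
\end{proof}

We also use the standard fact that the amplitudes $\langle y|U|x\rangle$ of an FLO circuit between occupation basis states are computable, with their phases, in polynomial time~\cite{valiant,rok}.

\section{Estimating the modulus}\label{app:modulus}

\subsection{Comparing the two excitation numbers}

\begin{lemma}\label{lem:compare}
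Any two block states satisfy $A\le C(\mu+B)$. In particular, for $\xi\in\Hs_n$,
\begin{equation}\label{eq:compare}
\langle\xi|A|\xi\rangle\le C(\mu+n)\|\xi\|^2,\qquad \|A\xi\|\le C(\mu+n+r)\|\xi\| .
\end{equation}
\end{lemma}
\begin{proof}
Put $w_{ij}=\tr(\pi_{V_i}\pi_{W_j})\ge0$. All row and column sums of this matrix are at most $r$. Consider families, indexed by $j$, of operators $X^j=\sum_iX_i^j$, where the $X_i^j\in\Al(V_i)$ all have the same parity. Call such a family \emph{admissible} if it is of one of two kinds:
\begin{enumerate}
\item[(a)] $X_i^j=\mathcal X_i(\pi_{V_i}u_j)$, where $u_j\in W_j$, $\|u_j\|\le1$, and $\mathcal X_i$ is a real-linear map of norm $\bigO(1)$ from $V_i$ to the odd part of $\Al(V_i)$;
\item[(b)] $\|X_i^j\|=\bigO(w_{ij})$.
\end{enumerate}
Both kinds satisfy $\|X^j\|=\bigO(1)$, by \eqref{eq:odd} and by the triangle inequality respectively. Both also satisfy $\|X_i^j\|=\bigO(\sqrt{w_{ij}})$. Take the bracket of two admissible families at equal $j$, meaning the anticommutator if both are odd and the commutator otherwise. Terms from distinct blocks cancel, so the bracket is admissible of kind (b).

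\emph{Decomposition into types.} Write
\[
X_i^j=\ev{X_i^j}+P_i^\perp X_i^jP_i+P_i^\perp\big(X_i^j-\ev{X_i^j}\big)P_i^\perp+P_iX_i^jP_i^\perp
\]
and sum over $i$. The first part is a scalar of size $\bigO(1)$, and it is zero for odd families. The other three parts are admissible, of the same kind and parity as $X$. We call them types $+$, $0$ and $-$, since they shift $B$ by $+1$, $0$ and $-1$. Taking adjoints exchanges the types $+$ and $-$.

Families of type $0$ or $-$ obey $X_i^j=X_i^jP_i^\perp$. We claim that they satisfy
\begin{equation}\label{eq:bessel}
\sum_j\|X^j\xi\|^2\le C\langle\xi|B|\xi\rangle\qquad\text{for all }\xi .
\end{equation}
For kind (b), Cauchy--Schwarz gives $\|X^j\xi\|^2\le C\sum_iw_{ij}\|P_i^\perp\xi\|^2$, and we sum over $j$. For kind (a), the $u_j$ are orthogonal. The left side is therefore at most the squared Hilbert--Schmidt norm of the real-linear map $v\mapsto\sum_i\mathcal X_i(\pi_{V_i}v)P_i^\perp\xi$. In an orthonormal basis adapted to the $V_i$, this is at most $C\sum_i\|P_i^\perp\xi\|^2$.

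\emph{Normal ordering.} Choose an orthonormal basis of each $W_j$, and pad it with zero vectors to a list $u_{j,1},\dots,u_{j,r}$. Each family $(m(u_{j,a}))_j$ is of kind (a). The operator $Q_j$ is a combination of even products of these, with coefficients bounded by one.

In a product of $k\le r$ admissible families, decompose each factor and sort the factors into the order $+,0,-$. Each scalar part, and each bracket created by exchanging neighbours, leaves a product with fewer admissible factors. By induction on $k$, the family $Q_j$ is a sum of $\bigO(1)$ terms
\begin{equation}\label{eq:normal}
z_jY_1^j\cdots Y_s^j,\qquad 0\le s\le r,\quad |z_j|=\bigO(1),
\end{equation}
where the $Y$'s are admissible, their types are in the order $+,0,-$, and their total parity is even. A term with $s\ge1$ annihilates $|\Phi\rangle$ or $\langle\Phi|$. Hence the terms with $s=0$ add up to $\ev{Q_j}$.

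\emph{Averaging.} Let
\[
\bar A=\frac1{r+1}\sum_{k=0}^re^{2\pi\ii kB/(r+1)}Ae^{-2\pi\ii kB/(r+1)} .
\]
Every summand is positive semidefinite, so $A\le(r+1)\bar A$. The average keeps exactly those terms \eqref{eq:normal} whose net shift is zero. The scalar terms contribute $\mu$.

In a surviving term with $s\ge2$, both $Y_1^\dagger$ and $Y_s$ have type $0$ or $-$. Its expectation in $\xi$, summed over $j$, has modulus at most $C\sum_j\|Y_1^{j\dagger}\xi\|\,\|Y_s^j\xi\|\le C\langle\xi|B|\xi\rangle$, by \eqref{eq:bessel}. A surviving term with $s=1$ has type $0$ and is even, so it is of kind (b). It contributes at most $C\sum_{i,j}w_{ij}\|P_i^\perp\xi\|^2\le C\langle\xi|B|\xi\rangle$. Thus $\bar A\le\mu+CB$, which proves the operator inequality.

The first bound in \eqref{eq:compare} is immediate. For the second, both $\xi$ and $A\xi$ lie in $\Hs_{n+r}$, and the compression of $A$ to this space has norm at most $C(\mu+n+r)$.
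\end{proof}

\subsection{Exponential decay of the overlap}

\begin{lemma}\label{lem:decay}
Any two block states satisfy $|\langle\Psi|\Phi\rangle|\le Ce^{-c\mu}$.
\end{lemma}
\begin{proof}
It suffices to prove the bound with the larger of $\mu(\Psi,\Phi)$ and $\mu(\Phi,\Psi)$. So assume $\mu\ge\mu(\Phi,\Psi)$, and also $\mu\ge1$. Let $\Pi$ be the spectral projector onto $A>\mu/2$. Since $\|A\Phi\|\le C\mu$ by \eqref{eq:compare}, the Paley--Zygmund inequality gives $\ev\Pi\ge c$.

Put $n=\lfloor\mu/(2r)\rfloor+1$. For $s<n$, the operator $B^s$ has degree at most $\mu/2$, so $\Pi B^s\Psi=0$. Apply \eqref{eq:compare} $n$ times with the two states exchanged. Since $\mu(\Phi,\Psi)<2rn$, we get $\|B^n\Psi\|\le(Cn)^n$.

Consider the polynomial $F(z)=\langle\Phi|\Pi z^B|\Psi\rangle$. Taylor's formula for $e^{\ii\theta B}$ gives
\[
|F(e^{\ii\theta})|\le\min\Big\{1,\frac{|\theta|^n\|B^n\Psi\|}{n!}\Big\}\le\min\{1,(C_1|\theta|)^n\}
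\]
for a constant $C_1\ge1$. As $\log|F|$ is subharmonic,
\[
\log|F(0)|\le\frac n{2\pi}\int_{-1/C_1}^{1/C_1}\log(C_1|\theta|)\,d\theta=-\frac n{\pi C_1}.
\]
The kernel of $B$ is spanned by $\Phi$, so $F(0)=\ev\Pi\langle\Phi|\Psi\rangle$. The claim follows.
\end{proof}

\subsection{Sampled inclusion--exclusion}

\begin{lemma}\label{lem:vacuum}
Let $K\ge\max\{1,\mu\}$ be an integer, let $L,L'$ be $K$-supported, and put $\xi=L\Phi$, $\xi'=L'\Phi$. For any set $J$ of blocks of $\Psi$, the number $\langle\xi|R_J|\xi'\rangle$ can be estimated to error $e^{-K}\|\xi\|\|\xi'\|$, with high probability, in time $e^{\bigO(K)}\poly(d)$.
\end{lemma}
\begin{proof}
The norms are computable by Lemma~\ref{lem:exact}. By normalization and polarization, and after replacing $K$ by $2K+2$, we may assume that $\xi'=\xi$ is a unit vector.

If $|S|=s$, then $Q_S\xi\in\Hs_{K+rs}$. By \eqref{eq:compare}, there is a constant $\Lambda\ge1$ such that
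\[
\sum_j\|Q_jQ_S\xi\|^2\le\Lambda(K+s)\|Q_S\xi\|^2 .
\]
The following \emph{growth process} is therefore well defined. Start from $S=\emptyset$. From a set $S$ of size $s$, add $j\in J\setminus S$ with probability
\[
\frac{\|Q_jQ_S\xi\|^2}{\Lambda(K+s)\|Q_S\xi\|^2},
\]
and stop with the remaining probability. By Lemma~\ref{lem:exact}, the first $k$ steps take time $e^{\bigO(K+k)}\poly(d)$. The $Q_j$ commute, so the process visits a given $k$-element set $S\subseteq J$ with probability
\begin{equation}\label{eq:growth}
\frac{\|Q_S\xi\|^2}{D_k},\qquad D_k=\Lambda^k\binom{K+k-1}k\le e^{\bigO(K+k)} .
\end{equation}
Hence $M_k=\sum_{S\subseteq J,\,|S|=k}\|Q_S\xi\|^2$ equals $D_k$ times the probability of surviving $k$ steps. In particular, $M_k\le D_k$.

We want $G(0)$, where
\[
G(z)=\Big\langle\xi\Big|\prod_{j\in J}(R_j+zQ_j)\Big|\xi\Big\rangle=\sum_kM_k(z-1)^k .
\]
This polynomial has nonnegative coefficients in $z$. With $\beta=1+1/(2\Lambda)$, it follows that for $|z|\le\beta$,
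\[
|G(z)|\le G(\beta)\le\sum_kD_k(2\Lambda)^{-k}=2^K .
\]
The M\"obius map $z(t)=(1-t)/(1-t/\beta^2)$ preserves the disc $|t|\le\beta$, and $z(1)=0$. By Cauchy's estimate, the Taylor coefficients of $G(z(t))=\sum_n\gamma_nt^n$ obey $|\gamma_n|\le2^K\beta^{-n}$. Thus $\sum_{n\le n_0}\gamma_n$ is within $e^{-K}/2$ of $G(0)$ for some $n_0=\bigO(K)$.

The function $h(t)=1-z(t)=(1-\beta^{-2})t/(1-t/\beta^2)$ has nonnegative Taylor coefficients, with $h(0)=0$ and $h(1)=1$. Consequently,
\[
\sum_{n\le n_0}\gamma_n=\sum_{k\le n_0}(-1)^kc_kM_k,\qquad c_k=\sum_{n\le n_0}[t^n]\,h(t)^k\in[0,1].
\]
By Hoeffding's inequality, $e^{\bigO(K)}$ runs of the first $n_0$ steps estimate each of these $M_k$ to error $e^{-K}/(2n_0+2)$.
\end{proof}

\section{Deforming the input into a Gaussian state}\label{app:deform}

For a subspace $W$ of even dimension and a unit vector $\xi$ of definite parity, define
\[
\Ent_W(\xi)=\min\{\|(1-R)\xi\|:\ R\text{ is a state projector on }W\}.
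\]
The reduced state on $W$ is even, so $1-\Ent_W(\xi)^2$ is its largest eigenvalue. The function $\Ent_W$ is $1$-Lipschitz and is invariant under even unitaries in $\Al(W)$.

For a block state $\Phi$, put
\[
\eta_i=\min_{\substack{0\ne E\subsetneq V_i\\ \dim E\text{ even}}}\Ent_E(\Phi),\qquad
\Delta_i(W)=\min\{\tr(\pi_{V_i}\pi_W),\ \tr(\pi_{V_i}\pi_{W^\perp})\},
\]
with $\eta_i=0$ if $\dim V_i=2$. Thus $\eta_i$ is the entanglement across the weakest cut of block $i$. The number $\Delta_i=\Delta_i(W)$ measures how far the block is from lying on one side of $W$.

\subsection{A stable Darmois--Skitovich inequality}

\begin{lemma}\label{lem:ds}
Every block state $\Phi$ and every subspace $W$ of even dimension at most $r$ satisfy
\[
\sum_i\eta_i^2\Delta_i(W)\le C\,\Ent_W(\Phi)^2 .
\]
\end{lemma}
\begin{proof}
Write $\Ent=\Ent_W(\Phi)$, and let $R$ attain this minimum. Define the real skew-symmetric covariance matrix $\Sigma$ by $\ev{m(u)m(v)}=u^T(1+\ii\Sigma)v$. It preserves each $V_i$. Let $\lambda_i$ be its norm on $V_i$. There are orthonormal $u,v\in V_i$ with $u^T\Sigma v=\lambda_i$, and the state projector $(1-\ii m(u)m(v))/2$ shows that $\eta_i^2\le(1-\lambda_i)/2$. Therefore
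\begin{equation}\label{eq:gram}
1+\ii\Sigma\ \ge\ 2\eta_i^2\qquad\text{on the complexification of }V_i .
\end{equation}

\emph{Step 1: blocks with $\tr(\pi_{V_i}\pi_W)\le1/r$.} Fix such a block. Choose an orthonormal basis $(u_a)$ of $W$ that diagonalizes the form $\|\pi_{V_i}u\|^2$. Then
\[
u_a=\cos\theta_a\,x_a+\sin\theta_a\,y_a,\qquad 0\le\theta_a<\pi/2,
\]
with orthonormal $x_a\in V_i^\perp$, and with orthonormal $y_a\in V_i$ for those $a$ with $\theta_a>0$. For these $a$, let $\Omega_a=-\ii m(x_a)m(y_a)$, and put $\Theta=\sum_a\theta_a\Omega_a$. The $\Omega_a$ are commuting Hermitian involutions, and $m(u_a)=m(x_a)e^{\ii\theta_a\Omega_a}$. Hence $\Gamma_W=\Gamma'e^{\ii\Theta}$ for an even unitary $\Gamma'\in\Al(V_i^\perp)$. Also $\|\Theta\|\le\frac\pi2\sum_a\sin\theta_a\le\frac\pi2$, because $\sum_a\sin^2\theta_a\le1/r$.

Since $\Theta$ anticommutes with $\Gamma_{V_i}$, the component of $\Gamma_W\Phi$ whose $V_i$-parity is opposite to that of $\Phi$ is $\ii\Gamma'\sin(\Theta)\Phi$. It follows that
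\[
\|P_i^\perp\Gamma_W\Phi\|\ge\|\sin(\Theta)\Phi\|\ge\tfrac2\pi\|\Theta\Phi\| .
\]
By \eqref{eq:factor}, $\ev{\Omega_a\Omega_{a'}}=\ev{m(x_a)m(x_{a'})}\ev{m(y_a)m(y_{a'})}$. The first matrix on the right is positive semidefinite with unit diagonal. The second is at least $2\eta_i^2$ times the identity, by \eqref{eq:gram}. The Schur product theorem gives
\[
\|\Theta\Phi\|^2\ge2\eta_i^2\sum_a\theta_a^2\ge2\eta_i^2\Delta_i .
\]
Let $\varsigma=\pm1$ satisfy $\Gamma_WR=\varsigma R$, and put $\zeta=(\Gamma_W-\varsigma)\Phi$. Then $\|\zeta\|\le2\Ent$ and $\zeta\in\Hs_r$, so
\[
\sum_i\|P_i^\perp\Gamma_W\Phi\|^2=\langle\zeta|B|\zeta\rangle\le4r\Ent^2 .
\]
This bounds the total contribution of the blocks considered in this step.

At most $r^2$ blocks remain. It therefore suffices to prove $\eta_i^2\Delta_i\le C\Ent^2$ for a single block with $\dim V_i\ge4$.

\emph{Step 2: cumulants.} Let $\omega_k(v_1,\dots,v_k)$ be the expectation of the antisymmetrized product of $m(v_1),\dots,m(v_k)$, normalized to equal $\ev{m(v_1)\cdots m(v_k)}$ on orthogonal vectors. The sum $\omega=\sum_k\omega_k$ lies in the commutative algebra of alternating forms of even degree, and $\omega_0=1$. Define $\kappa=\log\omega$ with respect to the wedge product. Each value $\kappa_k(v_1,\dots,v_k)$ is a fixed polynomial in the values of $\omega$ on subtuples, and $\kappa_2=\omega_2$.

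If a state of definite parity is fixed by a state projector on $E$, its moment form is the wedge product of the moment forms on $E$ and $E^\perp$. Its cumulants then vanish whenever one argument lies in $E$ and another in $E^\perp$. We use this in two ways. First, if one argument of a cumulant of $\Phi$ lies in $V_i$, all arguments may be projected onto $V_i$. Second, the state $R\Phi/\|R\Phi\|$ is within $\sqrt2\,\Ent$ of $\Phi$. Hence, for $k\le r$ and unit arguments,
\begin{equation}\label{eq:cross}
|\kappa_k(u,u',\dots)|\le C\Ent\qquad(u\in W,\ u'\in W^\perp).
\end{equation}

Let $v_1,\dots,v_n$ be an orthonormal eigenbasis of $\pi_{V_i}\pi_W\pi_{V_i}$ on $V_i$, with eigenvalues $p_1\ge\dots\ge p_n$ in $[0,1]$. The vectors $\pi_Wv_a$ and $\pi_{W^\perp}v_{a'}$ have norms $\sqrt{p_a}$ and $\sqrt{1-p_{a'}}$. Their projections onto $V_i$ are $p_av_a$ and $(1-p_{a'})v_{a'}$. So \eqref{eq:cross} gives
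\begin{align}
\sqrt{p_a(1-p_{a'})}\;|\kappa_k(v_a,v_{a'},\dots)|&\le C\Ent\qquad(k\ge4),\label{eq:high}\\
|p_a-p_{a'}|\;|\kappa_2(v_a,v_{a'})|&\le C\Ent,\label{eq:two}
\end{align}
where the omitted arguments are basis vectors of $V_i$. For \eqref{eq:two} we used the identity
\[
(p_a-p_{a'})\kappa_2(v_a,v_{a'})=\kappa_2(\pi_Wv_a,\pi_{W^\perp}v_{a'})-\kappa_2(\pi_{W^\perp}v_a,\pi_Wv_{a'}).
\]

\emph{Step 3: the case $p_1-p_n\ge1/3$.} Some gap $p_s-p_{s+1}$ is at least $1/(3r)$. Let $E$ be the span of $v_1,\dots,v_s$, and let $E'$ be its orthogonal complement in $V_i$. For $a\le s<a'$, the prefactors in \eqref{eq:high} and \eqref{eq:two} are at least $1/(3r)$. Thus every coefficient of $\kappa|_{V_i}$ that involves both $E$ and $E'$ is $\bigO(\Ent)$. All coefficients are $\bigO(1)$, so exponentiating gives $\omega|_{V_i}=\omega|_E\wedge\omega|_{E'}+\bigO(\Ent)$. Equivalently,
\begin{equation}\label{eq:nearprod}
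|\ev{XY}-\ev X\ev Y|\le C\Ent\|X\|\|Y\|\qquad(X\in\Al(E),\ Y\in\Al(E')).
\end{equation}

If $s$ is odd, take $X=m(v_1)\cdots m(v_s)$ and $Y=m(v_{s+1})\cdots m(v_n)$. Then $|\ev{XY}|=1$ and $\ev X=0$, so $\eta_i\le1\le C\Ent$.

If $s$ is even, the commutant of $\Al(E)$ in $\Al(V_i)$ consists of the operators $Y=Y_0+\Gamma_EY_1$, with $Y_0$ even and $Y_1$ odd in $\Al(E')$. Here $\|Y_0\|,\|Y_1\|\le\|Y\|$ and $\ev{Y_1}=0$. Applying \eqref{eq:nearprod} to $(X,Y_0)$ and $(X\Gamma_E,Y_1)$ gives $|\ev{XY}|\le C\Ent\|X\|\|Y\|$ whenever $\ev X=0$. Write the state of block $i$ in Schmidt form $\sum_k\sigma_k|k\rangle|k\rangle$ for this tensor factorization, with $\sigma_1\ge\sigma_2\ge\dots$. The choice $X=|1\rangle\langle2|\otimes1$ and $Y=1\otimes|1\rangle\langle2|$ gives $\sigma_1\sigma_2\le C\Ent$. Since $\sigma_1^2\ge2^{-b}$,
\[
\eta_i^2\le\sum_{k\ge2}\sigma_k^2\le2^b\sigma_2^2\le C\Ent^2 .
\]
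For either parity of $s$, the bound $\Delta_i\le r$ completes this case.

\emph{Step 4: the case $p_1-p_n<1/3$.} If $p_1\le2/3$, put $v=v_1$ and note that $\Delta_i\le rp_1$. Otherwise $p_n>1/3$, and we put $v=v_n$ and note that $\Delta_i\le r(1-p_n)$. Let $\gamma$ be the largest modulus of a value $\kappa_k(v,\dots)$ with $k\ge4$ on basis vectors of $V_i$. In both cases, \eqref{eq:high} gives $\sqrt{\Delta_i}\,\gamma\le C\Ent$. It remains to show that $\eta_i\le C\gamma$.

Let $\iota_v$ denote insertion of $v$ as the first argument. Then $\iota_v\omega=(\iota_v\kappa)\wedge\omega$, and $\kappa_2(v,x)=-\ii(\Sigma v)^Tx$. Evaluate the first identity on an odd number of distinct basis vectors of $V_i$, and let $L$ be the corresponding Majorana monomial. The left side is $\frac12\ev{[m(v),L]}$. On the right side, $\kappa_2$ contributes $-\frac\ii2\ev{\{m(\Sigma v),L\}}$, and the higher cumulants contribute $\bigO(\gamma)$. With $D=m(v)-\ii m(\Sigma v)$, linearity gives
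\[
|\ev{D^\dagger L}-\ev{LD}|\le C\gamma\|L\|\qquad\text{for every odd }L\in\Al(V_i).
\]
Take $L=DP_i$. By \eqref{eq:factor}, we have $\ev{D^\dagger L}=\|D\Phi\|^2$, $\ev{LD}=0$ and $\|L\|=\|D\Phi\|$. Thus $\|D\Phi\|\le C\gamma$. On the other hand, $z=v-\ii\Sigma v$ has norm at least one, so \eqref{eq:gram} gives
\[
\|D\Phi\|^2=z^\dagger(1+\ii\Sigma)z\ge2\eta_i^2 .\qedhere
\]
\end{proof}

\subsection{The cost of changing the registers}

\begin{lemma}\label{lem:perturb}
Let $H_i\in\Al(V_i)$ be even and Hermitian, and let $W$ have even dimension at most $r$. Then
\[
\Ent_W\Big(\prod_ie^{\ii H_i}\Phi\Big)\le\Ent_W(\Phi)+C\Big(\sum_i\|H_i\|^2\Delta_i(W)\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Denote the square root by $h$. Let $I$ be the set of $i$ with $\tr(\pi_{V_i}\pi_{W^\perp})<\tr(\pi_{V_i}\pi_W)$. Each such $i$ has $\tr(\pi_{V_i}\pi_W)>1$, so $|I|\le r$.

Put $H=\sum_{i\notin I}H_i$. For a unit vector $u\in W$, inequality \eqref{eq:odd} gives
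\[
\|[H,m(u)]\|^2\le2\sum_{i\notin I}\|[H_i,m(\pi_{V_i}u)]\|^2\le8h^2 .
\]
By the Leibniz rule, every state projector $R$ on $W$ satisfies $\|[e^{\ii H},R]\|\le\|[H,R]\|\le Ch$. Thus $e^{\ii H}$ increases $\Ent_W$ by at most $Ch$.

For $i\in I$, expand $H_i$ in an orthonormal basis $(v_a)$ of $V_i$. Replace each $m(v_a)$ by $m(\pi_Wv_a)$ and take the Hermitian part. Since $\|v_a-\pi_Wv_a\|\le\sqrt{\Delta_i}$, this gives an even Hermitian $\widetilde H_i\in\Al(W)$ with $\|H_i-\widetilde H_i\|\le C\|H_i\|\sqrt{\Delta_i}\le Ch$. The unitary $e^{\ii\widetilde H_i}$ preserves $\Ent_W$. So each of the at most $r$ remaining factors $e^{\ii H_i}$ increases $\Ent_W$ by at most $Ch$.
\end{proof}

\subsection{Splitting along the weakest cuts}

\begin{lemma}\label{lem:path}
Let $\Psi$ and $\Phi=U\Phi_{\rm in}$ be as in Theorem~\ref{thm:main}. In time $\poly(d)$, one can construct pairs of block states $(\Psi_s,\Phi_s)$, $0\le s\le T\le d(d+1)$, starting at $(\Psi,\Phi)$, such that:
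\begin{enumerate}
\item every $\Psi_s$ is a register product on the registers of $\Psi$;
\item each step either replaces one register vector of $\Psi_s$ or applies an even unitary on one block of $\Phi_s$;
\item $\mu(\Psi_s,\Phi_s)\le C(\mu(\Psi,\Phi)+1)$ for all $s$;
\item $\Phi_T$ is a known phase times an explicit FLO circuit applied to an occupation basis state.
\end{enumerate}
\end{lemma}
\begin{proof}
We first construct the second states, in $b-1$ rounds. Let $\Phi'$ be the block state at the start of a round. The symbols $V_i$, $\eta_i$ and $\Delta_i$ now refer to $\Phi'$, and $\phi_i$ is the vector of its $i$th register.

For each block with $\dim V_i\ge4$, find a proper nonzero subspace $E_i\subset V_i$ of even dimension with $\Ent_{E_i}(\Phi')\le\eta_i+1/d$. This takes time $\poly(d)$. Indeed, every candidate is the image of an initial set of modes of the register under a fixed sequence of $\bigO(1)$ Givens rotations. The entanglement is $\bigO(1)$-Lipschitz in their angles, so a grid of spacing $c/d$ suffices.

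Apply the optimal state projector on $E_i$ to $\phi_i$ and normalize, obtaining $\phi_i'$. This vector has the same parity as $\phi_i$. Up to the rotations just found, which we absorb into the circuit, it is a product of two smaller registers of definite parity. The rotation in the plane of $\phi_i$ and $\phi_i'$ gives $\phi_i'=e^{\ii H_i}\phi_i$, where $H_i$ is even and Hermitian and
\[
\|H_i\|=\arcsin\Ent_{E_i}(\Phi')\le\tfrac\pi2(\eta_i+1/d).
\]

Apply these unitaries one at a time, splitting each block as it is treated. We have $\sum_i\Delta_i(W_j)\le r$. Lemmas~\ref{lem:perturb} and~\ref{lem:ds}, both applied to $\Phi'$, show that every state $\Phi''$ reached during the round satisfies $\Ent_{W_j}(\Phi'')\le C(\Ent_{W_j}(\Phi')+1/d)$. Hence
\[
\sum_j\Ent_{W_j}(\Phi'')^2\le C\Big(1+\sum_j\Ent_{W_j}(\Phi')^2\Big).
\]
Initially the sum is at most $\mu=\mu(\Psi,\Phi)$. There are only $b-1$ rounds, so it stays at most $C(\mu+1)$. At the end every block is a single mode, which gives property 4. We have obtained states $\Phi^{(0)}=\Phi,\dots,\Phi^{(n)}$, where $n\le d$ because each step adds a block.

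Let $\Psi^{(0)}=\Psi$. For $t\ge1$, let $\Psi^{(t)}$ be a register product whose state projectors attain the minima $\Ent_{W_j}(\Phi^{(t)})$. Then $\mu(\Psi^{(t)},\Phi^{(t)})\le C(\mu+1)$ for all $t$. To pass from index $t$ to $t+1$, first replace $\Phi^{(t)}$ by $\Phi^{(t+1)}$. The new vector lies in the space $\Hs_1$ of $\Phi^{(t)}$, so \eqref{eq:compare} gives $\mu(\Psi^{(t)},\Phi^{(t+1)})\le C(\mu+1)$. Then replace the registers of $\Psi^{(t)}$ by those of $\Psi^{(t+1)}$ one at a time. By optimality, none of these replacements increases the mean excitation number.
\end{proof}

\section{Efficient classical training strategy}\label{app:strategy}

\subsection{Reference states}

The overlap $\langle\Psi_s|\Phi_s\rangle$ may vanish even though the mean excitation number is small. We therefore change a few registers of $\Psi_s$ to obtain an amplitude whose phase can be followed.

\begin{lemma}\label{lem:reference}
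Let $\Psi$ be a $b$-register product, let $\Phi$ be a block state, and let $K\ge\max\{1,\mu\}$ be an integer. In time $e^{\bigO(K)}\poly(d)$, with high probability, one can find a set $S$ of at most $2K$ registers and a register product $X$ that agrees with $\Psi$ outside $S$, such that
\[
|\langle X|\Phi\rangle|^2\ge e^{-CK}g>0,\qquad g=\|\Pi_S\Phi\|^2 .
\]
Here $\Pi_S$ is the product of the state projectors of $X$ on the registers in $S$.
\end{lemma}
\begin{proof}
Extend each register vector of $\Psi$ to an orthonormal basis of vectors of definite parity. For a product $X$ of basis vectors, let $S(X)$ be the set of registers where it differs from $\Psi$. Put $f(X)=|\langle X|\Phi\rangle|^2$, and define $g(X)\ge f(X)$ as in the statement. We consider only those $X$ with $|S(X)|\le2K$.

Markov's inequality gives $\sum_Xf(X)\ge1/2$. Use the growth process with $\xi=\Phi$ and with $J$ the set of all registers, and put $D=\sum_{k\le2K}D_k=e^{\bigO(K)}$. Then $\sum_Xg(X)=\sum_{k\le2K}M_k\le D$. Call $X$ \emph{good} if $f(X)\ge g(X)/(4D)$. The other $X$ have total $f$-weight at most $1/4$. So the good ones have total $f$-weight, and hence total $g$-weight, at least $1/4$.

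Choose $k\le2K$ with probability $D_k/D$ and run $k$ steps of the process. If it survives and reaches $S$, choose $X$ with $S(X)=S$ with probability $g(X)/\|Q_S\Phi\|^2$. These probabilities are computable by Lemma~\ref{lem:exact}. By \eqref{eq:growth}, a trial returns $X$ with probability $g(X)/D$. It therefore returns a good $X$ with probability at least $1/(4D)$.

For each returned $X$, we have $f(X)=\langle\xi|R_{S^c}|\xi\rangle$ with $\xi=\Pi_S\Phi$. Lemma~\ref{lem:vacuum}, with a parameter $\bigO(K)$, estimates $f(X)/g(X)$ to error $1/(16D)$. Accept if the estimate is at least $1/(8D)$. With high probability, one of $\bigO(D)$ trials is accepted, and every accepted $X$ has $f(X)\ge g(X)/(16D)$.
\end{proof}

\subsection{Calculating transition amplitudes}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We follow Algorithm~\ref{alg}. Let $\Phi=U\Phi_{\rm in}$ and $a_0=\langle\Psi|\Phi\rangle$.

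\emph{The modulus.} Compute $\mu$ by Lemma~\ref{lem:exact}. If Lemma~\ref{lem:decay} certifies $|a_0|\le\varepsilon$, return zero. Otherwise $\mu=\bigO(\log(1/\varepsilon))$. We can then choose an integer $K=\Theta(\log(d/\varepsilon))$ that bounds $\mu(\Psi_s,\Phi_s)$ for all the pairs of Lemma~\ref{lem:path}.

Apply Lemma~\ref{lem:vacuum} with $\xi=\xi'=\Phi$ and with $J$ the set of all registers. This estimates $|a_0|^2$ to error $\varepsilon^2/16$, and hence $|a_0|$ to error $\varepsilon/4$. If the latter estimate is at most $\varepsilon/2$, return zero. Otherwise $|a_0|\ge\varepsilon/4$.

\emph{Reference amplitudes.} Set $X_0=\Psi$, $S_0=\emptyset$ and $g_0=1$. For $s\ge1$, obtain $X_s$, $S_s$ and $g_s$ from Lemma~\ref{lem:reference} applied to $(\Psi_s,\Phi_s)$. Each $X_s$ is stored as a list of register vectors, which fixes its phase. For some $\tau=e^{-\bigO(K)}$, the numbers $a_s=\langle X_s|\Phi_s\rangle$ satisfy
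\begin{equation}\label{eq:anchor}
|a_s|^2\ge\tau g_s>0\qquad(0\le s\le T).
\end{equation}
Put $\nu=\varepsilon/(8(T+1))$.

\emph{Consecutive amplitudes.} Fix $s<T$. Let $S$ consist of $S_s\cup S_{s+1}$ and the register, if any, on which $\Psi_s$ and $\Psi_{s+1}$ differ. Then $|S|\le4K+1$. On the complement $J$ of $S$, both $X_s$ and $X_{s+1}$ have the state projectors $R_j$ of $\Psi_s$.

For each $j\in S$, take a partial isometry in $\Al(W_j)$ from the state projector of $X_{s+1}$ to that of $X_s$. It has definite parity. Let $L$ be the product of these partial isometries, with its phase chosen so that $LX_{s+1}=X_s$. This phase is computed directly from the stored vectors and the Jordan--Wigner signs. The operators $LL^\dagger$ and $L^\dagger L$ are the products over $S$ of the state projectors of $X_s$ and $X_{s+1}$, respectively. Hence $R_JL=|X_s\rangle\langle X_{s+1}|$, and
\[
\overline{a_s}\,a_{s+1}=\langle\xi|R_J|\xi'\rangle,\qquad \xi=LL^\dagger\Phi_s,\quad \xi'=L\Phi_{s+1}.
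\]
We have $\|\xi\|^2\le g_s$ and $\|\xi'\|^2\le g_{s+1}$. So \eqref{eq:anchor} gives $|\overline{a_s}a_{s+1}|\ge\tau\|\xi\|\|\xi'\|$. By property 2 of Lemma~\ref{lem:path}, both vectors arise from $\Phi_s$ by $\bigO(K)$-supported operators. Apply Lemma~\ref{lem:vacuum} to the pair $(\Psi_s,\Phi_s)$, with a parameter $K'=\bigO(K)$ that bounds these supports and satisfies $e^{-K'}\le\tau\nu$. This estimates $\overline{a_s}a_{s+1}$ to \emph{relative} error $\nu$.

\emph{The Gaussian end.} In the Jordan--Wigner representation, write $X_T=\chi\otimes\chi'$, where $\chi$ lives on the qubits of the registers in $S_T$. Let $\zeta=(\langle\chi|\otimes1)\Phi_T$, so that $\|\zeta\|^2=g_T$ and $a_T=\langle\chi'|\zeta\rangle$. Each amplitude $\langle y|\zeta\rangle$ is a combination of at most $2^{2bK}$ amplitudes of $\Phi_T$. These are computable by property 4 of Lemma~\ref{lem:path}.

Following Ref.~\cite{nest}, draw $y$ from the product distribution $|\langle y|\chi'\rangle|^2$. The variable $\langle y|\zeta\rangle/\langle y|\chi'\rangle$ has mean $a_T$ and second absolute moment at most $g_T\le|a_T|^2/\tau$. Thus $\bigO(\tau^{-1}\nu^{-2})$ samples estimate $a_T$ to relative error $\nu$, with high probability by the median of means.

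\emph{Error and running time.} Write $\mathrm{ph}(z)=z/|z|$. Then
\[
\mathrm{ph}(a_0)=\mathrm{ph}(a_T)\prod_{s<T}\overline{\mathrm{ph}(\overline{a_s}a_{s+1})}.
\]
A relative error $\nu$ changes $\mathrm{ph}$ by at most $2\nu$. So we know $\mathrm{ph}(a_0)$ to error $\varepsilon/4$, and multiplying by the estimated modulus gives $a_0$ to error $\varepsilon/2$.

There are $\poly(d)$ subroutine calls, each of cost $e^{\bigO(K)}\poly(d)=(d/\varepsilon)^{\bigO(1)}$. After amplification, they all succeed together with probability at least $3/4$. Finally, run the whole procedure $\bigO(\log(1/\delta))$ times with $\varepsilon/2$ in place of $\varepsilon$, and take the medians of the real and imaginary parts.
\end{proof}

\subsection{Estimating the loss and its gradient}

\begin{proof}[Proof of Corollary~\ref{cor:train}]
Since $Z_a=-\ii\exp(\pi m_{2a-1}m_{2a}/2)$, the operator $U^\dagger Z_{\bm i}U$ is $(-\ii)^{|\bm i|}$ times an FLO circuit. For pure registers, item 1 is therefore Theorem~\ref{thm:main} with $\Psi=\Phi_{\rm in}$. A mixed register that commutes with parity has an eigenbasis of definite parity. Draw an eigenvector for each register according to the eigenvalues, apply the pure case, and average. By Hoeffding's inequality, $\bigO(\varepsilon^{-2}\log(1/\delta))$ draws suffice.

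The probability of an outcome $x$ on a set $I$ of modes is the average of $(-1)^{\sum_{a\in\bm i}x_a}\ev{Z_{\bm i}}_q$ over uniformly random $\bm i\subseteq I$. The loss \eqref{eq:mmd} is likewise the average of a bounded Lipschitz function of $\ev{Z_{\bm i}}_q$, with $\ev{Z_{\bm i}}_p$ computed from the training set. Sampling $\bm i$ and using item 1 proves items 2 and 3.

For item 4, we have $\partial\mathcal L=2\,\mathbb E_{\bm i}[(\ev{Z_{\bm i}}_q-\ev{Z_{\bm i}}_p)\,\partial\ev{Z_{\bm i}}_q]$. As a function of one gate angle $\theta$, the expectation $\ev{Z_{\bm i}}_q$ is a combination of $1$, $\cos\theta$ and $\sin\theta$. Its derivative is thus half the difference of its values at $\theta\pm\pi/2$. For a register parameter, diagonalize the even Hermitian matrix $\partial_\alpha\rho_i$ in a basis of definite parity. This expresses $\partial_\alpha\ev{Z_{\bm i}}_q$ as a combination of at most $2^b$ expectation values covered by item 1, with bounded coefficients. The same sampling argument completes the proof.
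\end{proof}

\end{document}
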